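\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\JL}{J_{\rm LP}}

\begin{document}
\title{Mid-Round Reallocation for Flexible Aggregation: Worst-Case Gain and an Approximation Threshold in Shared OFDMA Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning with flexible aggregation over orthogonal frequency-division multiple access (OFDMA), each client trains until its upload begins. Hu \emph{et al.} score a round by a weighted sum of reciprocal iteration counts, and keep one selection of subchannels and modulations for the whole round. We determine how far this metric can be lowered by changing the selection during the round. Our main results assume a fixed client set, fractional subchannel shares, and real-valued iteration counts without limits. Suppose that all uploads fit into a fraction $1-\epsilon$ of the round. The worst-case loss from keeping one selection is exactly the root $\alpha>1$ of $(\alpha-1)(e^{1/\alpha}-1)=1-\epsilon$, which grows as $1/(2\epsilon)$. If the cell may also serve users with guaranteed rates, then at every fixed rational $\epsilon$ the polynomial-time approximation threshold equals the gap of a linear relaxation, unless $\mathrm{P}=\mathrm{NP}$. This threshold is $(1+o(1))/(\epsilon\ln(1/\epsilon))$ as $\epsilon\to0$, and a single change of selection attains it asymptotically. With binary selections, no other users, and between $1$ and $A$ iterations per client, we show that it is NP-hard to approximate the best time-varying schedule within any constant below the trivial ratio $A$.
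\end{abstract}

\section{Introduction}

Flexible aggregation lets the clients of a federated learning (FL) system complete different numbers of local iterations in a round~\cite{ruan}. Hu \emph{et al.}~\cite{hu} combine it with an OFDMA uplink, under the name OFDMA-F$^2$L. Every round has the same length, so a client with a faster upload can train for longer. Their convergence analysis leads to the metric
\begin{equation}\label{eq-metric}
\sum_m \frac{D_m^2}{D^2 I_m},
\end{equation}
where client $m$ holds $D_m$ of the $D$ samples and runs $I_m$ iterations. They replace \eqref{eq-metric} by a weighted sum rate and select subchannels and modulations with a ``winner-takes-all'' rule.

That selection stays in force for the whole round. A subchannel is therefore silent while its owner trains, even if another client is already uploading. The base station (BS) could instead lend the band to a few early clients and let all the others train for longer.

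This raises two questions: how much can reallocation lower \eqref{eq-metric}, and how much of that gain can an efficient scheduler guarantee? The reciprocal in \eqref{eq-metric} matters for both. A client's cost is infinite once its upload fills the round, so a schedule cannot be repaired by stretching it in time.

\subsection{Related Work}

Uploading in sequence while other clients compute is a known way to shorten FL rounds~\cite{nishio,luo}. Frame-by-frame OFDMA allocation for FL is considered in~\cite{wos}. The relation between binary and fractional selections in one allocation is studied in~\cite{yului,aggarwal}. We know of no earlier tight bound on the gain from reallocation for \eqref{eq-metric}, or on its approximability.

With time reversed, our problem is a case of polytope scheduling~\cite{ikm} with cost $\sum_m w_m/(1-C_m)$, where $C_m$ is a completion time. For the linear cost $\sum_m w_mC_m$, ratios arbitrarily close to $2$ are attainable~\cite{llm}. The factor $2$ is optimal already for concurrent open shop, by reductions from hypergraph vertex cover~\cite{bk,ss}. On a single machine, a general common cost function admits an approximation scheme~\cite{mv}. These results do not determine the threshold for a cost with a pole on a general polytope.

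We build on several earlier ideas. Combining a schedule with one of minimum makespan is due to Stein and Wein~\cite{sw}, and was refined in~\cite{arsy}. Our relaxation is of the mean-busy-time type~\cite{gqssw}. Our reduction extends those of~\cite{bk,ss}, starting from a theorem of Guruswami and Lee~\cite{gl}. Converting a relaxation gap into hardness, and rounding through a problem of constant size, are known for constraint satisfaction~\cite{rag,rs,kmtv}. The hardness there rests on the Unique Games Conjecture, which we do not need. Encoding linear programs in flow problems goes back to~\cite{itai}.

\subsection{Contribution and Organization}

Suppose that all uploads fit into a fraction $1-\epsilon$ of the round. The first three results below use fractional shares and real-valued iteration counts without limits.
\begin{itemize}
\item We find the exact worst-case loss of a static selection, at every load. It is asymptotic to $1/(2\epsilon)$. With $s$ selections per round, the worst-case loss is $\epsilon^{-1/s+o(1)}$.
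\item We give a polynomial-time scheduler that changes the selection once and has ratio $(1+o(1))/(\epsilon\ln(1/\epsilon))$ against all schedules.
\item For cells that may contain guaranteed-rate users, we prove that the approximation threshold equals the gap of a linear relaxation, unless $\mathrm{P}=\mathrm{NP}$. Efficient scheduling can then improve the static guarantee by a factor of $(\frac12+o(1))\ln(1/\epsilon)$, and by no more.
\item With the binary selections and the limits $1\le I_m\le A$ of~\cite{hu}, the weighted sum rate can lose a factor arbitrarily close to $A$. Against time-varying schedules, guaranteeing any constant ratio below $A$ is NP-hard, even without guaranteed-rate users.
\end{itemize}
All results concern the metric \eqref{eq-metric}, which we take as given. We make no claim about how closely it tracks the training loss.

Section~\ref{sec-model} describes the model, and Section~\ref{sec-problem} states the problem. Section~\ref{sec-gain} quantifies the gain from reallocation. Section~\ref{sec-threshold} establishes the threshold. Section~\ref{sec-binary} treats binary selections and iteration limits, and Section~\ref{sec-con} concludes.

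\section{System Model and Assumptions}\label{sec-model}

\subsection{Computing Model}

We consider one round with a fixed set of $M$ clients. Let $T$ be the time left after the broadcast, and rescale this window to $[0,1]$. One iteration of client $m$ takes time $\tau_m=\mu/(\beta_mT)$, where $\mu$ is the work per iteration and $\beta_m$ is the computing speed. If the client starts uploading at time $x_m$, then $I_m=x_m/\tau_m$. Hence \eqref{eq-metric} equals
\begin{equation}\label{eq-J}
J=\sum_{m=1}^M\frac{w_m}{x_m},\qquad w_m=\frac{D_m^2\tau_m}{D^2}.
\end{equation}
Any positive weights arise from suitable computing speeds.

\subsection{Transmission Model}

The channel gains $h_{m,k}$ are known and constant during the round. A full subchannel with modulation $l$ has rate $r_l$, measured in models per window. User $m$ needs power $p_{m,k,l}\propto|h_{m,k}|^{-2}$ to use modulation $l$ on subchannel $k$. A subchannel with zero gain is unusable.

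A \emph{selection} consists of shares $\lambda_{m,k,l}\ge0$ such that
\[
\sum_{m,l}\lambda_{m,k,l}\le1\quad\forall k,\qquad
\sum_{k,l}\lambda_{m,k,l}\,p_{m,k,l}\le P_m^{\max}\quad\forall m.
\]
It gives user $m$ the rate $R_m=\sum_{k,l}\lambda_{m,k,l}r_l$. This is the linear relaxation used in~\cite[Lemma~1]{hu}. A fractional share can represent part of a subband with many subcarriers.

We also allow \emph{background users}, who take no part in training and must receive a prescribed minimum rate in every selection. They are an addition to the model of~\cite{hu}. Among our theorems, only Theorem~\ref{th-threshold}(b) needs them.

Let $\cR\subset\mathbb{R}_+^M$ be the set of client rate vectors of all selections. It is a \emph{down-closed} polytope: if $0\le R'\le R\in\cR$, then $R'\in\cR$. Let $\one$ denote the all-ones vector.

\begin{assumption}\label{as}
In Sections~\ref{sec-problem}--\ref{sec-threshold}:
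\begin{enumerate}
\item shares may be fractional, and $I_m$ may be any positive real number;
\item the \emph{load} is at most a given rational $\rho\in(0,1)$, meaning that $\rho^{-1}\one\in\cR$.
\end{enumerate}
We write $\epsilon=1-\rho$ and $\Lambda=\rho/\epsilon$.
\end{assumption}

Our basic example is the \emph{flat cell}. It has one modulation, no background users, and no binding power budget, and every client can use every subchannel. Its region is $\{R\ge0:\sum_mR_m\le M/\rho\}$.

\section{Problem Statement}\label{sec-problem}

A \emph{schedule} is a piecewise constant map $R:[0,1]\to\cR$ together with start times $x_m\in(0,1)$ such that
\[
\int_{x_m}^1R_m(t)\,dt\ge1\qquad\forall m.
\]
Let $J^*$ be the infimum of \eqref{eq-J} over all schedules. Let $J_s$ be the infimum over schedules with at most $s$ pieces. Thus $J_1$ is the best value of a static selection. We write $J^*(\cR)$ when the region matters.

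\begin{definition}
A \emph{profile} is a piecewise constant map $R:[0,1]\to\cR$ with $\int_0^1R\,dt=\one$ for which all the numbers
\[
c_m=\int_0^1\frac{R_m(t)}{t}\,dt
\]
are finite. Let $\JL$ be the infimum of $\sum_mw_mc_m$ over profiles. Define
\[
\Gamma(\rho)=\sup J^*/\JL,
\]
where the supremum ranges over all $M$, all positive rational weights, and all rational down-closed polytopes containing $\rho^{-1}\one$.
\end{definition}

A profile charges each bit according to the time at which it is sent. Note that $c_m\ge1$. A schedule yields a profile with $c_m\le1/x_m$: set $R_m=0$ before $x_m$, and scale $R_m$ down to integral one. Hence $\JL\le J^*$.

The next three lemmas hold for every down-closed polytope $\cR$ containing $\rho^{-1}\one$.

\begin{lemma}[Mixing]\label{le-mix}
Let $R$ be a profile, let $g\ge0$ be bounded and piecewise continuous, and let $g_0\ge0$. Suppose that
\[
\ell=\rho g_0+\int_0^1(g-g_0)^+dt>0.
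\]
Then $\ell^{-1}\int_0^1gR\,dt\in\cR$. That is, one selection delivers the volumes $\int_0^1gR\,dt$ in time $\ell$.
\end{lemma}
\begin{proof}
Since $\int_0^1R\,dt=\one$,
\[
\int_0^1gR\,dt\le\rho g_0\,(\rho^{-1}\one)+\int_0^1(g-g_0)^+R\,dt.
\]
The right side is $\ell$ times a convex combination of points of $\cR$.
\end{proof}

\begin{lemma}[Time grid]\label{le-grid}
Let $\delta\in(0,1)$, and let $\delta\epsilon=t_0<\dots<t_n=1$ satisfy $t_i\le\gamma t_{i-1}$. Call a rate map \emph{gridded} if it vanishes before $t_0$ and has a constant value $R^i$ on each $[t_{i-1},t_i)$.
\begin{enumerate}
\item Every schedule can be replaced by a gridded schedule whose start times are grid points and are at least $(1-\delta)x_m/\gamma$.
\item Every profile can be replaced by a gridded profile with
\begin{equation}\label{eq-chat}
\hat c_m:=\sum_{i=1}^n\frac{(t_i-t_{i-1})R^i_m}{t_{i-1}}\le\frac{\gamma\,c_m}{1-\delta}.
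\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Stay idle for time $\delta\epsilon$. Then run $R$ with its time axis compressed to length $1-\delta$. Finally use $\rho^{-1}\one$ for the remaining time $\delta\rho$. The last part delivers $\delta$ to each client, which replaces the volume lost by compression.

For a schedule, client $m$ can now start at $\delta\epsilon+(1-\delta)x_m$. For a profile, the new value of $c_m$ is at most $c_m+\delta/(1-\delta)\le c_m/(1-\delta)$.

Now average the rates over each grid interval, which preserves the volume sent in it. Moving a start time, or the time at which a bit is charged, to the left end of its interval loses at most a factor $\gamma$.
\end{proof}

\begin{lemma}[Scaling]\label{le-scale}
Let $\delta\in(0,1)$. A schedule for $(1+\delta\epsilon)\cR$ can be converted into a schedule for $\cR$ whose cost is larger by at most a factor $1/(1-\delta)$.
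\end{lemma}
\begin{proof}
Divide the rates by $1+\delta\epsilon$ and multiply all times by $\vartheta=(1-\delta)(1+\delta\epsilon)$. Client $m$ then sends at least $1-\delta$ during $[\vartheta x_m,\vartheta]$. Since $1-\vartheta\ge\delta\rho$, using $\rho^{-1}\one$ afterwards completes every upload. Finally, $\vartheta\ge1-\delta$.
\end{proof}

\section{Worst-Case Gain From Reallocation}\label{sec-gain}

\subsection{One Selection per Round}

\begin{theorem}\label{th-static}
Under Assumption~\ref{as}, let $\alpha>1$ be the unique solution of
\begin{equation}\label{eq-alpha}
(\alpha-1)(e^{1/\alpha}-1)=\rho.
\end{equation}
Then $J_1\le\alpha\JL\le\alpha J^*$ for every cell. On flat cells with suitable weights, $J_1/J^*\to\alpha$ as $M\to\infty$. Moreover, $\alpha\sim1/(2\epsilon)$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
Put $\phi(t)=\alpha/(\alpha-t)$, which is increasing and convex on $[0,1]$. Equation \eqref{eq-alpha} is equivalent to
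\begin{equation}\label{eq-phi}
\int_\epsilon^1\phi(t)\,dt=\alpha\ln\frac{\alpha-\epsilon}{\alpha-1}=1.
\end{equation}
The integral decreases strictly from $\infty$ to $\rho$ as $\alpha$ runs over $(1,\infty)$, so the root exists and is unique. It tends to infinity as $\epsilon\to0$. The left side of \eqref{eq-alpha} is $1-1/(2\alpha)+O(\alpha^{-2})$, which gives the asymptotic formula.

\emph{Upper bound.} Take any profile, and apply Lemma~\ref{le-mix} with $g=\phi$ and $g_0=\phi(\epsilon)$. By \eqref{eq-phi}, $\ell=1$. Hence $V=\int_0^1\phi R\,dt$ lies in $\cR$.

Each $R_m$ is a probability density. Let $\bar t_m$ be its mean. Jensen's inequality gives $V_m\ge\phi(\bar t_m)$ and $\bar t_m\ge1/c_m$. With the constant rates $V$, client $m$ can start at
\begin{equation}\label{eq-each}
1-\frac1{V_m}\ge\frac{\bar t_m}{\alpha}\ge\frac1{\alpha c_m}.
\end{equation}
Thus $J_1\le\alpha\JL$.

\emph{Lower bound.} In the flat cell, give the whole band to the clients in turn. Client $m$ starts at $\xi_m=\epsilon+(m-1)\rho/M$. Set $y_m=\xi_m/\alpha$ and $w_m=y_m^2/(1-y_m)^2$. This schedule costs $S=\sum_mw_m/\xi_m$, and $S\ge M\epsilon/\alpha^2$.

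Every static schedule satisfies $\sum_m1/(1-x_m)\le M/\rho$. The convex function $w_m/x+1/(1-x)$ is smallest at $x=y_m$. Therefore
\[
\sum_m\frac{w_m}{x_m}\ge\sum_m\Big(\frac{w_m}{y_m}+\phi(\xi_m)\Big)-\frac M\rho.
\]
Comparing a Riemann sum with \eqref{eq-phi} gives $\sum_m\phi(\xi_m)\ge M/\rho-\phi(1)$. Hence $J_1\ge\alpha S-\phi(1)$. Since $J^*\le S$ and $S\to\infty$, the claim follows.
\end{proof}

By \eqref{eq-each}, one static selection gives \emph{every} client at least $1/\alpha$ of its training time under a given schedule. The bound $J_1\le\alpha J^*$ therefore also holds when iteration counts are capped.

\subsection{Several Selections per Round}

Each change of selection requires signaling. The next result shows how the loss falls with the number of selections.

\begin{theorem}\label{th-phases}
Under Assumption~\ref{as}, for every integer $s\ge1$,
\[
\frac{(2\epsilon)^{-1/s}-2}{2\ln(1/\epsilon)}\le\sup\frac{J_s}{J^*}\le2\Big(\frac2\epsilon\Big)^{1/s},
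\]
where the supremum is over cells and weights. The lower bound holds already for flat cells with equal weights.
\end{theorem}
\begin{proof}
For the upper bound, use Lemma~\ref{le-grid} with $\delta=1/2$, $n=s$ and $\gamma=(2/\epsilon)^{1/s}$. Extend the first selection back to time zero.

For the lower bound, take the flat cell with $w_m=1$. Put $\chi=(2\epsilon)^{-1/s}$. We may assume that $\chi>2$. Normalize the band to one. Each client needs $\rho/M$ units of band times time, so at most $\epsilon$ units can be wasted.

The ratios $(b+2\epsilon)/(a+2\epsilon)$ over the pieces $[a,b]$ of a schedule have product $1+1/(2\epsilon)$. With at most $s$ pieces, one of the ratios is at least $\chi$. For that piece, put $t=a+2\epsilon$. Then $b-a\ge(\chi-1)t$, and in particular $t\le b$.

Let $GM$ be the number of clients with $x_m\le t$, and let $\pi$ be their total share of the band on $[a,b]$. The rest of the band is wasted during $[a,t]$, so $\pi\ge1/2$. These clients need only $\rho G$ units, so $\pi(b-a)-\rho G\le\epsilon\le t/2$. It follows that $\rho G\ge(\chi-2)t/2$, and
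\[
\frac JM\ge\frac Gt\ge\frac{\chi-2}{2\rho}.
\]
Serving the clients in turn gives $J/M\to\rho^{-1}\ln(1/\epsilon)$ as $M\to\infty$. Dividing proves the bound.
\end{proof}

\section{The Approximation Threshold}\label{sec-threshold}

Theorem~\ref{th-phases} shows that good schedules with few selections exist. We now determine what can be found in polynomial time. All input data are rational.

\subsection{A Scheduler With One Switch}

Fix a rational $\delta\in(0,1)$ and use the grid $t_i=\min\{1,\delta\epsilon(1+\delta)^i\}$. Its size $n$ depends only on $\delta$ and $\epsilon$. With $\hat c_m$ as in \eqref{eq-chat}, consider
\begin{equation}\label{eq-LP}
\begin{aligned}
\min_{R^1,\dots,R^n\in\cR}\quad&\sum_mw_m\hat c_m\\
\text{s.t.}\quad&\sum_i(t_i-t_{i-1})R^i=\one.
\end{aligned}
\end{equation}
This is a linear program of polynomial size in the shares. By Lemma~\ref{le-grid}, its solution is a profile with
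\begin{equation}\label{eq-LPval}
\sum_mw_mc_m\le\sum_mw_m\hat c_m\le\frac{1+\delta}{1-\delta}\JL.
\end{equation}

A profile may send a small part of every model very early. Our rounding offers each client slightly more capacity than it needs. It then chooses the first selection so that a client with small $c_m$ forfeits little by waiting.

\begin{theorem}\label{th-switch}
Under Assumption~\ref{as}, let $u>1$ solve $u\ln u=\Lambda$. Every profile yields a schedule with two selections and start times $x_m=1/(uc_m)$. Consequently,
\begin{equation}\label{eq-Gamma}
\frac{\Lambda}{\ln(1+\Lambda)}\le\Gamma(\rho)\le\min\{u,\alpha\}.
\end{equation}
As $\epsilon\to0$, both $u$ and $\Gamma(\rho)$ are $(1+o(1))/(\epsilon\ln(1/\epsilon))$.
\end{theorem}
\begin{proof}
Put $\sigma=1/(u+\Lambda)$ and $g(t)=\sigma\min\{u,1/t\}$. By Lemma~\ref{le-mix} with $g_0=0$, a first selection delivers $\int_0^1gR\,dt$ in time
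\[
b=\int_0^1g\,dt=\sigma(1+\ln u)=1/u.
\]
Apply the lemma again to the function $1+\sigma-g$, with
\[
g_0=1+\sigma-\sigma u=\sigma(1+\Lambda).
\]
Since $\rho(1+\Lambda)=\Lambda$, a second selection delivers $\int_0^1(1+\sigma-g)R\,dt$ in time
\[
\rho g_0+\int_0^1(\sigma u-g)\,dt=\sigma\Lambda+\sigma u-b=1-b.
\]
Run the two selections in this order. Together they offer each client a volume $1+\sigma$.

Since $g(t)\le\sigma/t$, client $m$ has rate at most $\sigma c_m/b$ under the first selection. Starting at $x_m=b/c_m\le b$ forfeits at most $\sigma$. The schedule is therefore feasible, and $J_2\le u\JL$.

This argument and the upper bound of Theorem~\ref{th-static} apply to every down-closed polytope containing $\rho^{-1}\one$. They give the upper bound in \eqref{eq-Gamma}.

For the lower bound, take one client with weight one and region $[0,1/\rho]$. Then $J^*=1/\epsilon$. The profile equal to $1/\rho$ on $[\epsilon,1]$ costs $\rho^{-1}\ln(1/\epsilon)$, and $1/\epsilon=1+\Lambda$. Finally, $u\sim\Lambda/\ln\Lambda$ as $\Lambda\to\infty$.
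\end{proof}

The construction can be carried out in rational arithmetic. Use a rational approximation of $u$, and replace $1/t$ by $1/t_{i-1}$ on each grid interval and by $\infty$ before $t_0$. The two durations still sum to one, and $b\ge(1+\ln u)/(u+\Lambda)$. The start times become $b/\hat c_m$. Thus one linear program and two averages give a ratio arbitrarily close to $u$. Table~\ref{tab} lists values of the bounds.

\begin{table}[t]
\centering
\caption{Worst-case ratios, rounded}\label{tab}
\begin{tabular}{cccc}
\toprule
Load $\rho$ & Static, $\alpha$ & One switch, $u$ & $\Lambda/\ln(1+\Lambda)$\\
\midrule
0.5 & 1.55 & 1.76 & 1.44\\
0.9 & 5.63 & 5.36 & 3.91\\
0.99 & 50.7 & 29.3 & 21.5\\
0.999 & 501 & 190 & 145\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality Among Efficient Schedulers}

\begin{theorem}\label{th-threshold}
Fix a rational $\rho\in(0,1)$ and a constant $\theta$. Consider cells that satisfy Assumption~\ref{as} and may contain background users.
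\begin{enumerate}
\item[(a)] If $\theta>\Gamma(\rho)$, a polynomial-time algorithm finds a schedule of cost at most $\theta J^*$.
\item[(b)] If $1\le\theta<\Gamma(\rho)$, finding such a schedule is NP-hard, even with a single modulation.
\end{enumerate}
\end{theorem}
\begin{proof}
For (b), see Appendix~\ref{ap-hard}. For (a), solve \eqref{eq-LP} and put $R^0=\rho^{-1}\one$. Let $\cP\subseteq\cR$ be the down-closure of the convex hull of $R^0,\dots,R^n$. The computed profile takes values in $\cP$. By \eqref{eq-LPval} and the definition of $\Gamma$,
\[
J^*(\cP)\le\Gamma(\rho)\,\frac{1+\delta}{1-\delta}\,\JL(\cR).
\]

By Lemma~\ref{le-grid}, some gridded schedule for $\cP$ with start times on the grid costs at most $\frac{1+\delta}{1-\delta}J^*(\cP)$. Here we use that such schedules have only finitely many possible costs.

On each grid interval, the rate vector of this schedule is dominated by a convex combination of $R^0,\dots,R^n$. Round the coefficients up to multiples of $1/Z$, where $Z=\lceil(n+1)/(\delta\epsilon)\rceil$. They now sum to at most $1+\delta\epsilon$, and all start times remain feasible.

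There are at most $(Z+1)^{n(n+1)}$ such coefficient arrays, a number independent of the cell. The algorithm tries them all. For each, it gives every client the latest feasible start time on the grid, and discards the array if some client has none. It keeps the cheapest result, which is a schedule for $(1+\delta\epsilon)\cR$, and applies Lemma~\ref{le-scale}. The final cost is at most
\[
\Gamma(\rho)\,\frac{(1+\delta)^2}{(1-\delta)^3}\,\JL(\cR).
\]
This is at most $\theta J^*$ for small enough $\delta$.
\end{proof}

The enumeration in (a) identifies the threshold but has a very large constant. The scheduler of Theorem~\ref{th-switch} avoids it and has the same leading term as $\epsilon\to0$.

Part (b) uses two ingredients. The first shows that power budgets and rate guarantees let an OFDMA cell approximate any down-closed polytope.

\begin{lemma}\label{le-univ}
Let $\cQ=\{y\ge0:\sum_ma_{im}y_m\le1,\ i=1,\dots,N\}$ be bounded, with rational $a_{im}\ge0$. Let $\zeta>0$ be rational. One can construct in polynomial time a cell with one modulation and with background users whose region satisfies $\cQ\subseteq\cR\subseteq(1+\zeta)\cQ$.
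\end{lemma}
\begin{proof}
See Appendix~\ref{ap-univ}.
\end{proof}

The second is the only external result used in our proofs. A set of vertices is \emph{independent} if it contains no hyperedge.

\begin{lemma}[Guruswami and Lee~\cite{gl}]\label{le-gl}
Fix $\delta\in(0,1)$ and integers $q,Q\ge2$. Given a $Qq$-uniform hypergraph $(V,E)$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Yes:} $V$ has a $q$-coloring in which every color appears at least $Q-1$ times in every hyperedge.
\item \emph{No:} every independent set has at most $\delta|V|$ vertices.
\end{itemize}
\end{lemma}

\section{Binary Selections and Iteration Limits}\label{sec-binary}

We now impose the remaining restrictions of~\cite{hu}. Shares are binary, and there are no background users. For a fixed integer $A\ge2$, we set $I_m=\min\{A,x_m/\tau_m\}$ and require $I_m\ge1$. The cost is \eqref{eq-metric}. Any two feasible schedules then differ in cost by at most a factor $A$.

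Problem P5 of~\cite{hu} maximizes $\sum_mD_m^2\tau_mR_m$, up to a constant factor, over static selections with
\[
\frac1{1-\tau_m}\le R_m\le\frac1{1-A\tau_m}.
\]
In the worst case, its solution is no better than an arbitrary feasible one.

\begin{proposition}
There are two-client cells in which the exact solution of P5 has a cost arbitrarily close to $A$ times that of the best static selection.
\end{proposition}
\begin{proof}
Let $\tau_2=1/(2A)$, and let $\tau_1$ be a small rational with $D_1^2\tau_1<D_2^2\tau_2$. Take one modulation, no binding power budget, and a common band of total rate $2+1/(1-\tau_1)$. Split the band into equal subchannels, finely enough to realize the rational rates below.

P5 prefers client~2. Its unique optimal rates are $R_2=2$ and $R_1=1/(1-\tau_1)$. Then $I_1=1$, and the cost is at least $D_1^2/D^2$.

Giving client~1 the rate $1/(1-A\tau_1)$ instead leaves client~2 a rate that tends to $2$ as $\tau_1\to0$. This is feasible for small $\tau_1$ and costs at most $(D_1^2/A+D_2^2)/D^2$. Let $D_2/D_1\to0$.
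\end{proof}

Against time-varying schedules, no efficient method has a better constant guarantee unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{th-A}
In the model of this section, it is NP-hard to approximate the best time-varying schedule within any constant $\theta\in[1,A)$. This holds even if data sizes and computing speeds are equal, there is one modulation, no power budget binds, and a feasible static selection is supplied.
\end{theorem}
\begin{proof}
Take a hypergraph from Lemma~\ref{le-gl} with $Q=2$. The clients are the vertices, so $M=|V|$. Put
\[
d=2|E|,\qquad\tau=\frac1{2AM+1},\qquad r=\frac1{d(1-\tau)}.
\]
Every iteration takes time $\tau$, and there are $dM$ subchannels of rate $r$. Each hyperedge has one subchannel that only its vertices can use. The other subchannels form a pool that every client can use.

Give each hyperedge subchannel to one of its vertices, and use the pool to bring every client up to $d$ subchannels. This static selection is feasible with $I_m=1$ for all $m$.

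The total capacity of $[\tau,1]$ is $dMr(1-\tau)=M$, which equals the total demand. No client may start before $\tau$. Hence, in every feasible schedule, each subchannel can be used by a client that starts exactly at $\tau$. The clients with $I_m>1$ therefore form an independent set. In the No case, $M^{-1}\sum_m1/I_m\ge1-\delta$.

In the Yes case, the smallest color class $S$ meets every hyperedge and has at most $M/q$ vertices. Give each hyperedge subchannel to one of its vertices in $S$ throughout $[\tau,1]$. This carries at most $|E|r(1-\tau)=1/2$ for any client. During $[\tau,A\tau]$, give the pool to one client of $S$. This carries at most $dMrA\tau=1/2$. No client has been offered more than its demand.

The capacity of the pool after $A\tau$ thus equals the remaining demand, and it can serve the clients in turn. Every client outside $S$ runs $A$ iterations, so $M^{-1}\sum_m1/I_m\le1/q+1/A$. The ratio between the two cases exceeds $\theta$ for large $q$ and small $\delta$.
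\end{proof}

The proof is unchanged if iteration counts are rounded down to integers. In these cells, giving each subchannel to its eligible client of largest weight maximizes any weighted sum rate over all selections. An exact winner-takes-all rule therefore does not remove the hardness.

\section{Conclusion}\label{sec-con}

With fractional shares and unrestricted iteration counts, reallocation within a round improves the best static value of the OFDMA-F$^2$L metric by at most the factor $\alpha$ in \eqref{eq-alpha}, and this bound is sharp. In cells that may contain guaranteed-rate users, the approximation threshold is $\Gamma(\rho)\sim1/(\epsilon\ln(1/\epsilon))$ unless $\mathrm{P}=\mathrm{NP}$. One switch attains its leading term. With binary selections and iteration limits, improving on the trivial ratio $A$ is NP-hard.

We have not found a closed form for $\Gamma(\rho)$. We have also not determined the threshold at a fixed load without background users, where $\Gamma(\rho)$ is only an upper bound. Our hard instances use worst-case channel gains, and random fading may be easier.

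\appendices

\section{Proof of Lemma~\ref{le-univ}}\label{ap-univ}

Let the subchannel rate be $r=\max_m(\max_ia_{im})^{-1}$, the largest coordinate of any point of $\cQ$. Any modulation has this normalized rate for a suitable window length. Put
\[
b_{im}=ra_{im},\quad B=\max_i\sum_mb_{im},\quad\kappa=\frac{\min\{1/2,\zeta\}}{NB}.
\]
Note that $B\ge1$.

The cell has chain subchannels $(m,0),\dots,(m,N)$ for each client $m$, and shared subchannels $1,\dots,N$. Its users are as follows, and all gains not mentioned are zero.
\begin{itemize}
\item Client $m$ can use only $(m,0)$, and has enough power to fill it.
\item For each $i$, one background user can use only shared subchannel $i$. It has enough power and requires rate $(1-\kappa)r$. A share $\kappa$ remains for the other users.
\item For each $m$ and $1\le i\le N$, a background user $U_{m,i}$ requires rate $r$ and has power budget $1$. It can use $(m,i-1)$ at power $1$, shared subchannel $i$ at power $(1+\kappa b_{im})/2$, and $(m,i)$ at power $1+\kappa b_{im}/2$.
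\end{itemize}
Denote the three shares of $U_{m,i}$ by $v_{m,i}$, $z_{m,i}$ and $d_{m,i}$, in that order. Omitting indices, its rate and power constraints are
\begin{align}
v+z+d&\ge1,\label{eq-floor}\\
v+z+d-\frac z2+\frac{\kappa b}2(z+d)&\le1.\label{eq-power}
\end{align}
If client $m$ has rate $y_m$, write $d_{m,0}=y_m/r$ for its share.

\emph{The inclusion $\cQ\subseteq\cR$.} Given $y\in\cQ$, define recursively
\begin{gather*}
v_{m,i}=1-d_{m,i-1},\qquad z_{m,i}=\kappa b_{im}d_{m,i-1},\\
d_{m,i}=d_{m,i-1}-z_{m,i}.
\end{gather*}
All shares lie in $[0,1]$, and no chain subchannel is overused. Both \eqref{eq-floor} and \eqref{eq-power} hold with equality. Since $d_{m,i-1}\le y_m/r$,
\[
\sum_mz_{m,i}\le\kappa\sum_ma_{im}y_m\le\kappa.
\]
Thus $y\in\cR$.

\emph{The inclusion $\cR\subseteq(1+\zeta)\cQ$.} Take any selection. The capacity of $(m,i-1)$ and \eqref{eq-floor} give
\[
z_{m,i}+d_{m,i}\ge1-v_{m,i}\ge d_{m,i-1}.
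\]
Since $z_{m,i}\le\kappa$, induction gives $d_{m,i-1}\ge y_m/r-N\kappa$. Subtracting \eqref{eq-floor} from \eqref{eq-power} gives
\[
z_{m,i}\ge\kappa b_{im}(z_{m,i}+d_{m,i})\ge\kappa b_{im}(y_m/r-N\kappa).
\]
Sum over $m$ and use $\sum_mz_{m,i}\le\kappa$. This yields
\[
\sum_ma_{im}y_m\le1+N\kappa B\le1+\zeta
\]
for every $i$, as required.

\section{Proof of Theorem~\ref{th-threshold}(b)}\label{ap-hard}

We replace each client of an instance with a large relaxation gap by a copy of a hypergraph. In the Yes case, the copy uploads one color at a time and pays about the cost of the profile. In the No case, it pays about the cost of an undivided client.

\emph{Constants.} Since $\theta<\Gamma(\rho)$, there are a rational down-closed polytope $\cP\subset\mathbb{R}_+^{M_0}$ containing $\rho^{-1}\one$, rational weights $w_j$, and a profile $R$ in $\cP$ such that
\[
J^*(\cP)>\theta C,\qquad C=\sum_jw_jc_j.
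\]
The profile is piecewise constant with finite $c_j$, so it vanishes on $(0,t_0)$ for some $t_0>0$. Choose a rational $\delta\in(0,1/2)$ with
\begin{equation}\label{eq-choice}
(1-\delta)^3J^*(\cP)>\theta(1+\delta)C.
\end{equation}
Choose integers $q\ge1/(\delta t_0)$ and $Q\ge q/(\delta\epsilon)$. All these choices depend only on $\rho$ and $\theta$.

\emph{Construction.} Let $(V,E)$ be an instance of Lemma~\ref{le-gl}. Let $E^+$ consist of the hyperedges and all singletons. Create a client $(j,v)$ of weight $w_j/|V|$ for each $j\le M_0$ and $v\in V$. For a rate vector $y$, put
\[
\bar y_j=\frac1{Qq}\max_{e\in E^+}\sum_{v\in e}y_{j,v},
\]
and let $\cQ=\{y\ge0:\bar y\in\cP\}$. This set is bounded and contains $\rho^{-1}\one$.

The polytope $\cP$ is down-closed and has nonempty interior. Within the nonnegative orthant, it is therefore given by finitely many rational inequalities $a\cdot R\le1$ with $a\ge0$. Each of them becomes $|E^+|^{M_0}$ linear inequalities in $y$, one for every choice of a member of $E^+$ for each $j$. Since $M_0$ is constant, this description of $\cQ$ has polynomial size.

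Lemma~\ref{le-univ} now gives a cell with
\begin{equation}\label{eq-sand}
\cQ\subseteq\cR\subseteq(1+\delta\epsilon)\cQ.
\end{equation}
Its load is at most $\rho$ in both the Yes and the No case.

\emph{Yes case.} For each $j$, choose times $t_0=\xi_{j,0}<\dots<\xi_{j,q}\le1$ such that $R_j$ has integral $1/q$ between consecutive ones. Number the colors $0,\dots,q-1$. If $v$ has color $i$, let client $(j,v)$ start at $\xi_{j,i}$ and transmit at rate $qR_j(t)$ until $\xi_{j,i+1}$. This completes its upload.

A color appears at most $Qq-(q-1)(Q-1)\le Q+q$ times in a hyperedge. Hence
\[
\bar y_j(t)\le(1+q/Q)R_j(t)\le(1+\delta\epsilon)R_j(t),
\]
and we have a schedule for $(1+\delta\epsilon)\cQ$.

Average its cost over the $q$ cyclic shifts of the colors. For $i\ge1$,
\[
\frac1{q\,\xi_{j,i}}\le\int_{\xi_{j,i-1}}^{\xi_{j,i}}\frac{R_j(t)}t\,dt.
\]
The average cost is therefore
\[
\sum_jw_j\sum_{i=0}^{q-1}\frac1{q\,\xi_{j,i}}\le\sum_jw_j\Big(c_j+\frac1{qt_0}\Big)\le(1+\delta)C.
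\]
Some shift costs no more than this. Lemma~\ref{le-scale} and \eqref{eq-sand} give
\begin{equation}\label{eq-yes}
J^*(\cR)\le J^*(\cQ)\le\frac{1+\delta}{1-\delta}\,C.
\end{equation}

\emph{No case.} Take any schedule for $\cQ$, with rates $y(t)$ and start times $x_{j,v}$. Define
\[
X_j=\max_{e\in E}\min_{v\in e}x_{j,v}.
\]
Every client $(j,v)$ with $v$ in a maximizing hyperedge sends its whole model after $X_j$. Averaging over that hyperedge gives $\int_{X_j}^1\bar y_j\,dt\ge1$. Thus $\bar y(t)$ and the times $X_j$ form a schedule for $\cP$, and $\sum_jw_j/X_j\ge J^*(\cP)$.

By the definition of $X_j$, the set $\{v:x_{j,v}>X_j\}$ is independent. It has at most $\delta|V|$ vertices, so
\[
\sum_{j,v}\frac{w_j}{|V|\,x_{j,v}}\ge(1-\delta)\sum_j\frac{w_j}{X_j}\ge(1-\delta)J^*(\cP).
\]
Lemma~\ref{le-scale} and \eqref{eq-sand} give
\begin{equation}\label{eq-no}
J^*(\cR)\ge(1-\delta)J^*(\cQ)\ge(1-\delta)^2J^*(\cP).
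\end{equation}

By \eqref{eq-choice}, the lower bound in \eqref{eq-no} exceeds $\theta$ times the upper bound in \eqref{eq-yes}. A $\theta$-approximation would therefore distinguish the two cases of Lemma~\ref{le-gl}. This proves the NP-hardness.

\end{document}
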